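\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Vsets}{V^*_{\mathrm{SETS}}}

\title{\textbf{A Short Deterministic Proof of Convergence for\\ Spectral Expansion Tree Search}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A planner that can be interrupted at any moment needs an error bound for every simulation budget. Rivi\`ere, Lathrop and Chung gave one for Spectral Expansion Tree Search (SETS): after $\ell$ rollouts, the expected value estimate is within $O(\ell^{-1/2})$ of the continuous optimum, up to a steady-state error. Their proof takes fourteen lemmas and combines concentration for non-stationary bandits with contraction theory. We prove the theorem, and both of its component theorems, from two elementary lemmas. The main step is one use of the arithmetic--geometric mean inequality on the exploration bonuses of two siblings. The resulting bound holds on every run, allows several optimal actions, and covers the exponents used in the original experiments, for which its constant does not depend on the action gaps.
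\end{abstract}

\section*{Introduction}

Tree search lets a robot improve its plan for as long as computation time remains. To apply it to a physical system, one must reduce a continuum of motions to finitely many branches and then divide a limited number of simulations among them. Each step introduces an error.

SETS~\cite{rlc} obtains its branches from the local controllability Gramian. It explores them by Monte Carlo Tree Search (MCTS)~\cite{ks} with a polynomial bonus. Theorem~1 of~\cite{rlc} bounds the discretization error, Theorem~2 bounds the search error, and the main guarantee, Theorem~3, adds the two. Most of the work goes into Theorem~2. The returns seen at a node drift while its descendants learn, and eight lemmas are spent on the means and tails of the resulting visit counts and values.

In this work, we give a self-contained proof of all three theorems. Dynamics and rewards are deterministic, so chance enters only through tie-breaking. We fix an arbitrary run and carry a single inequality from the leaves to the root. For the discretization error, we sum the Bellman equation along one path. The complete argument is the Supplemental Theoretical Analysis, which takes about a page.

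\section*{Results}

\subsection*{One inequality controls the search}

The usual upper-confidence argument needs the bonus of an optimal child to cover that child's estimation error. In a tree this can fail for a long time. However, if a node has $t$ visits and two of its children have $s$ and $s_*$ visits, their bonuses $\beta=(\sqrt t/s)^p$ and $\beta_*=(\sqrt t/s_*)^p$, with $0<p\le1$, always satisfy $\beta\beta_*\ge 1/s_*$. Hence, for every $C\ge0$,
\[
\frac{C}{\sqrt{s_*}}\le \beta_*+\frac{C^2}{4}\,\beta .
\]
Whatever error the optimal child's bonus leaves uncovered is thus paid for by a fixed multiple of the selected child's bonus. This is true from the first comparison onward, so there is no transient to analyze.

\subsection*{The guarantee holds on every run}

We obtain the rate $\ell^{-1/2}$ for every tie-breaking rule, and the statements about means and tails follow at once. Two restrictions of the original proof also disappear. That proof divides by the gap of every child but one, so it needs a unique optimal child. It also needs $p<1$, whereas the experiments in~\cite{rlc} use $p=1$.

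\subsection*{Every path meets the closed-form error bound}

The closed-form steady-state error, here and in~\cite{rlc}, comes from the diameter of a reachable set. We show that every path in the tree meets it, so the inequality of the main theorem holds even without its convergence term. Indeed, if the constants are left unspecified, that inequality follows from boundedness of the rewards. We do not rest the result on this shortcut. We prove both component theorems with explicit constants, and we state the main theorem with the covering radius of the branches, a form in which the search does matter.

\section*{Discussion}

We compare the proof with earlier analyses and identify the ideas it borrows. None of the cited results is used in it.

\subsection*{Concentration-based analyses}

Shah, Xie and Xu~\cite{sxx} proved the rate $\ell^{-1/2}$ for random rewards and depth-dependent polynomial bonuses, by passing a mean bound and a tail bound up the tree together. The proof in~\cite{rlc} follows this plan, as do extensions to random transitions~\cite{comer,dam}. The observation that deterministic returns never exceed the optimal value is already used in~\cite{rlc}, to remove one of two tail events. Our proof has no tail events. It does not extend to random rewards.

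\subsection*{Regret recursions on trees}

Induction on the regret of subtrees appears in Coquelin and Munos~\cite{cm}, who enlarge the bonus with the height of the node so that scores become true upper bounds. They also remark, without a detailed proof, that the unenlarged bonus with $p=1/2$ has asymptotic regret $O(\sqrt\ell)$. Bounding an arm's regret at its last selection is a standard bandit device, related to the counting argument of~\cite{acf}.

The closest argument we know is that of Li et al.~\cite{li}. They bound the regret of a logarithmic-bonus search on every history, for fixed leaf rewards and with ties allowed. Their induction bounds the bias of an optimal child, passes a burn-in period, and then counts suboptimal visits. Zhang et al.~\cite{zhang} use a related recursion for logarithmic bonuses. A deterministic treatment of MCTS is therefore not new. What we add is the inequality above, which removes the burn-in stage for polynomial bonuses: we never have to show that an optimal child is visited more than once.

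\subsection*{Approximate dynamic programming}

Accumulating one-stage discretization errors through a Lipschitz value function is classical~\cite{bertsekas}, and it also underlies Lemma~1 of~\cite{rlc}. We measure covering distance between whole trajectories, as Deshpande and How~\cite{dh} do, because rewards are collected along a branch. Comparing two trajectories of the true system directly removes the linearized reachable sets, the Riccati equation and the contraction metric from the proof.

\subsection*{Significance}

The short proof shows what the guarantee depends on. The rate comes from determinism and the form of the bonus. The closed-form error uses only admissibility of the branches, so an advantage of spectral branches over other choices would have to be shown by a finer estimate, for example of their covering radius.

\section*{Methods}

This section fixes the model and the algorithm, and then states the three theorems.

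\subsection*{Problem formulation}

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be compact, let $F:X\times U\to X$, and let $\gamma\in[0,1)$. A \emph{trajectory} is a sequence $x_k=F(x_{k-1},u_k)$ with all $u_k\in U$. The optimal value over horizon $K$ is
\[
V^*(x_0)=\sup_{u_1,\dots,u_K}\ \sum_{k=1}^K\gamma^kR(x_k)+\gamma^KD(x_K).
\]
As in the theorem statements of~\cite{rlc}, there is no unsafe set. The time step is $\Delta t>0$.

\begin{assumption}\label{ass}
The rewards $R:X\to[0,1]$ and $D:X\to[0,\infty)$ have Lipschitz constants $L_R>0$ and $L_D$. For some $L_f,L_u>0$,
\[
\|F(x,u)-F(y,v)\|\le L_F\|x-y\|+L_u\Delta t\,\|u-v\|,\qquad L_F=1+L_f\Delta t .
\]
\end{assumption}

The $C^2$ dynamics assumed in~\cite{rlc} satisfy this condition by compactness. For an Euler step $F=x+\Delta t\,f(x,u)$, one can take the Lipschitz constants of $f$. The proof in~\cite{rlc} uses Lipschitz value functions without stating a condition on $D$; the Supplemental Constants Discussion shows that bounded $D$ suffices.

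Fix a branch length $H\le K$. Split the horizon into $N=\lceil K/H\rceil$ blocks of $H$ steps, numbered from $0$, with the last block cut off at time $K$. If block $d$ has $h$ steps, a trajectory $\xi$ over it earns $r_d(\xi)=\sum_{k=1}^h\gamma^kR(\xi_k)$, plus $\gamma^hD(\xi_h)$ if $d=N-1$. The objective is then $\sum_d\gamma^{dH}r_d$. Let $W_d(x)$ be the optimal value of the remaining problem from state $x$ at the start of block $d$, so that $W_0=V^*$ and $W_N=0$.

The distance between trajectories is $\max_k\|\xi_k-\zeta_k\|$. In this distance, each $r_d$ has Lipschitz constant
\[
\Lambda=\frac{L_R}{1-\gamma}+L_D .
\]
Let $L_V>0$ be any common Lipschitz constant of the $W_d$. Under equal inputs, $k$ steps multiply the distance between states by at most $L_F^k$, and suprema preserve Lipschitz constants. So $L_V=(L_R+L_D)\sum_{k=0}^K(\gamma L_F)^k$ works for every $H$.

\subsection*{Monte Carlo Tree Search}

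Consider a finite rooted tree with a fixed reward $r(j)$ on the edge into each node $j$, and a discount $g\in[0,1]$. A rollout runs from the root to a leaf. Its return from the leaf is $0$. Its return from a node $i$, which it leaves through child $j$, is $r(j)$ plus $g$ times its return from $j$.

After $\ell$ rollouts, $T(i,\ell)$ is the number of visits to $i$ and $V(i,\ell)$ is their average return from $i$. We omit $\ell$ when referring to current values. Let $V^*(i)$ be the largest possible return from $i$, and put
\[
Q(j)=r(j)+gV(j),\qquad Q^*(j)=r(j)+gV^*(j).
\]
A child $j$ of $i$ is \emph{optimal} if $Q^*(j)=V^*(i)$. Every non-leaf node has one.

At node $i$, the search selects an unvisited child if there is one. Otherwise it selects a child maximizing
\begin{equation}\label{eq:rule}
Q(j)+\beta(j),\qquad
\beta(j)=c_1\frac{T(i)^{c_3}}{T(j)^{c_2}}=c_1\left(\frac{\sqrt{T(i)}}{T(j)}\right)^{p},
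\end{equation}
where $c_1>0$ and $p=c_2=2c_3\in(0,1]$. All ties are broken arbitrarily. This includes the family $c_1=1$, $c_3\in[\frac14,\frac12)$, $c_2=2c_3$ selected in the supplement of~\cite{rlc}.

\subsection*{Spectral Expansion Operator}

At a given state, Spectral Expansion linearizes $F$ and aims at the ends of the principal axes of the Gramian ellipsoid. It tracks each target on the true dynamics, with inputs clipped to $U$. We use only one property: \emph{the operator deterministically returns between $1$ and $2n$ trajectories over the next block}, called branches.

Repeated expansion from $x_0$ defines a tree of height $N$, with edge rewards $r_d$ and $g=\gamma^H$. SETS is the search above on this tree; building nodes only when they are first visited changes nothing. Discounting from the root, as in the pseudocode of~\cite{rlc}, is the case $g=1$ with the discount absorbed in the edge rewards. We write $\Vsets(x_0)$ and $V(x_0,\ell)$ for the optimal and estimated values at the root.

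The \emph{covering radius} $\rho$ is the least number such that, at every non-leaf node, every trajectory over the next block is within distance $\rho$ of some branch.

\subsection*{Theoretical Results}

The theorems are numbered as in~\cite{rlc}. The first bounds the discretization error. Put $\mu=L_u\operatorname{diam}(U)/L_f$ and
\[
E_H=\frac{\kappa_0+\gamma^H}{1-\gamma^H}\left(\kappa_1(1+\kappa_2\Delta t)^H+\kappa_3\right),
\qquad \kappa_0=\frac{\Lambda}{L_V},\quad \kappa_1=\mu L_V,\quad \kappa_2=L_f,\quad \kappa_3=-\kappa_1 .
\]
These constants need not depend on $H$. Increasing any of them preserves the bounds below, so all four may be taken positive.

\begin{theorem}\label{thm:disc}
Under Assumption~\ref{ass},
\[
0\le V^*(x_0)-\Vsets(x_0)\le\frac{\Lambda+\gamma^HL_V}{1-\gamma^H}\,\rho\le E_H .
\]
Moreover, every root-to-leaf path has return at least $V^*(x_0)-E_H$.
\end{theorem}

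The second bounds the search error. It applies to any deterministic finite-horizon problem with finitely many actions.

\begin{theorem}\label{thm:mcts}
For every finite tree searched with rule~\eqref{eq:rule}, there is a constant $\kappa_4$ such that, on every run, for every $\ell$ and every visited node $i$,
\begin{equation}\label{eq:path}
0\le V^*(i)-V(i,\ell)\le\frac{\kappa_4}{\sqrt{T(i,\ell)}} .
\end{equation}
If ties are broken at random, let $\mathbb E_\tau$ and $\mathbb P_\tau$ denote conditioning on $T(i,\ell)=\tau$, for any $\tau\ge1$ of positive probability. Then, for all $z>0$ and $\kappa_8>0$, with $\kappa_7=\kappa_4^{\kappa_8}$,
\begin{equation}\label{eq:prob}
\bigl|V^*(i)-\mathbb E_\tau V(i,\ell)\bigr|\le\frac{\kappa_4}{\sqrt\tau},
\qquad
\mathbb P_\tau\!\left[\bigl|V(i,\ell)-\mathbb E_\tau V(i,\ell)\bigr|\ge\frac z{\sqrt\tau}\right]\le\frac{\kappa_7}{z^{\kappa_8}} .
\end{equation}
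\end{theorem}

The root has $\ell$ visits after $\ell$ rollouts. Adding~\eqref{eq:path} at the root to Theorem~\ref{thm:disc} therefore gives the main theorem.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, every run of SETS satisfies, for all $\ell\ge1$,
\[
0\le V^*(x_0)-V(x_0,\ell)\le\frac{\kappa_4}{\sqrt\ell}+\frac{\Lambda+\gamma^HL_V}{1-\gamma^H}\,\rho .
\]
In particular,
\[
\bigl|V^*(x_0)-\mathbb E[V(x_0,\ell)]\bigr|\le\frac{\kappa_4}{\sqrt\ell}
+\frac{\kappa_0+\gamma^H}{1-\gamma^H}\left(\kappa_1(1+\kappa_2\Delta t)^H+\kappa_3\right).
\]
\end{theorem}

\section*{Supplementary Materials}

\subsection*{Supplemental Theoretical Analysis}

Each component theorem rests on one lemma. We begin with the discretization.

\begin{lemma}\label{lem:diam}
Two trajectories with the same initial state and the same length, at most $H$, are within distance $\bar\rho=\mu(L_F^H-1)$. In particular, $\rho\le\bar\rho$.
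\end{lemma}

\begin{proof}
Let $e_k$ be the distance between their $k$th states. Then $e_0=0$, and Assumption~\ref{ass} gives $e_{k+1}+\mu\le L_F(e_k+\mu)$. Hence $e_k+\mu\le\mu L_F^k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:disc}}]
Every path in the tree is a trajectory, so $\Vsets(x_0)\le V^*(x_0)$.

Take a node at depth $d<N$ with state $x$. An optimal continuation from $x$ exists by compactness; let $\xi$ be its first block. If a branch $\zeta$ at this node is within distance $\eta$ of $\xi$, then
\[
W_d(x)=r_d(\xi)+\gamma^HW_{d+1}(\xi_{\rm end})
\le r_d(\zeta)+\gamma^HW_{d+1}(\zeta_{\rm end})+(\Lambda+\gamma^HL_V)\,\eta .
\]
Follow such branches from the root to a leaf, multiply the $d$th inequality by $\gamma^{dH}$, and add. The $W$ terms telescope, leaving
\[
V^*(x_0)\le(\text{return of the path})+\frac{\Lambda+\gamma^HL_V}{1-\gamma^H}\,\eta .
\]
Choosing a nearest branch at each node allows $\eta=\rho$. By Lemma~\ref{lem:diam}, any choice of branches allows $\eta=\bar\rho\ge\rho$, for which the last term equals $E_H$.
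\end{proof}

We turn to the search. Let $b\ge1$ bound the number of children of a node, and let $B$ bound the difference between two possible returns from the same node. Let $\Delta$ be the least positive gap $V^*(i)-Q^*(j)$ over all nodes $i$ and their children $j$, or $1$ if no gap is positive. For $C\ge0$, put
\[
A(C)=c_1+\frac{C^2}{4c_1},\qquad M(C)=\max\left\{C,\ A(C)^{1/p}\Delta^{1-1/p}\right\}.
\]

\begin{lemma}\label{lem:select}
Suppose the search is at node $i$, and every visited child $k$ satisfies $Q^*(k)-Q(k)\le C/\sqrt{T(k)}$. If it selects a previously visited child $j$, then, before the update,
\[
T(j)\bigl(V^*(i)-Q(j)\bigr)\le M(C)\sqrt{T(i)} .
\]
\end{lemma}

\begin{proof}
Write $\delta=V^*(i)-Q(j)$. If $j$ is optimal, the hypothesis gives $T(j)\delta\le C\sqrt{T(j)}\le C\sqrt{T(i)}$.

Otherwise $\delta\ge\Delta$, because $Q(j)\le Q^*(j)$. Let $j^*$ be an optimal child. It has been visited, since unvisited children have priority. As $T(j)\le T(i)$ and $0<p\le1$,
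\[
\beta(j)\beta(j^*)=c_1^2\left(\frac{T(i)}{T(j)\,T(j^*)}\right)^p\ge\frac{c_1^2}{T(j^*)} .
\]
The hypothesis and the arithmetic--geometric mean inequality now give
\begin{equation}\label{eq:key}
V^*(i)-Q(j^*)\le\frac{C}{\sqrt{T(j^*)}}\le\frac C{c_1}\sqrt{\beta(j)\beta(j^*)}\le\beta(j^*)+\frac{C^2}{4c_1^2}\,\beta(j).
\end{equation}
Since $j$ was selected, $Q(j^*)-Q(j)\le\beta(j)-\beta(j^*)$. Adding this to~\eqref{eq:key} yields $\delta\le A(C)\bigl(\sqrt{T(i)}/T(j)\bigr)^p$. Finally, $1-1/p\le0$, so
\[
T(j)\,\delta=T(j)\,\delta^{1/p}\,\delta^{1-1/p}\le A(C)^{1/p}\sqrt{T(i)}\;\Delta^{1-1/p}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:mcts}}]
No return from $i$ exceeds $V^*(i)$, which gives the lower bound in~\eqref{eq:path}. Define a nondecreasing sequence by
\begin{equation}\label{eq:rec}
C_0=0,\qquad C_{h+1}=b\bigl(M(C_h)+B\bigr).
\end{equation}
Fix a run. We show by induction on $h$ that the upper bound holds at all times, with constant $C_h$, at every visited node whose subtree has height at most $h$. At a leaf, $V=V^*=0$.

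Let the subtree of $i$ have height $h+1$. Since $Q^*(j)-Q(j)=g(V^*(j)-V(j))$ and $g\le1$, Lemma~\ref{lem:select} applies at $i$ with $C=C_h$. For a child $j$, let $G(j)=T(j)(V^*(i)-Q(j))$, with $G(j)=0$ before its first visit. This is the total amount by which the rollouts through $j$ have fallen short of $V^*(i)$. It changes only when $j$ is selected, and then grows by at most $B$. Just before the latest such selection it was at most $M(C_h)\sqrt{T(i)}$, by the lemma, and $T(i)$ never decreases. Hence $G(j)\le M(C_h)\sqrt{T(i)}+B$ at all times. Summing over the children, whenever $T(i)\ge1$,
\[
T(i)\bigl(V^*(i)-V(i)\bigr)=\sum_jG(j)\le b\bigl(M(C_h)+B\bigr)\sqrt{T(i)}=C_{h+1}\sqrt{T(i)} .
\]
This proves~\eqref{eq:path} with $\kappa_4=C_N$, where $N$ is the height of the tree.

Given $T(i,\ell)=\tau$, both $V(i,\ell)$ and its mean lie in $[V^*(i)-\kappa_4/\sqrt\tau,\ V^*(i)]$. This gives the first bound in~\eqref{eq:prob}. The probability in the second is $0$ if $z>\kappa_4$, and is at most $1\le(\kappa_4/z)^{\kappa_8}$ otherwise.
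\end{proof}

\subsection*{Supplemental Constants Discussion}

The proofs are now complete. The following remarks relate our hypotheses and constants to those of~\cite{rlc}.

\paragraph{Bounded terminal rewards.}
Suppose only that $0\le D\le\bar D$ on the reachable terminal states. For $\gamma>0$, this is necessary for $V^*(x_0)$ to be finite. The branches do not depend on $D$, and $D$ adds between $0$ and $\gamma^K\bar D$ to each return from the root. Applying Theorem~\ref{thm:disc} with zero terminal reward therefore gives the same bounds with $\gamma^K\bar D$ added to the error. Since $\gamma^K\le\gamma^H$, increasing $\kappa_3$ by $\bar D$ absorbs this term. Theorem~\ref{thm:mcts} is unaffected.

\paragraph{Constants in terms of the Gramian.}
The constants in~\cite{rlc} involve the linearization and depend on $H$. Constants of that kind are also available here. Scale the inputs to lie in $[-1,1]^m$. At every node, suppose that the state Jacobians have norm at most $L_F$, that the $k$-step controllability matrices have norm at most $\sigma$ for $k\le H$, and that the one-step linearization error along trajectories is at most $w$. The difference of two trajectories obeys the linearized recursion with a disturbance of norm at most $2w$ per step. Its stacked input has Euclidean norm at most $2\sqrt{mH}$. Unrolling the recursion shows that Lemma~\ref{lem:diam} also holds with
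\[
\bar\rho=2\sqrt{mH}\,\sigma+2w\,\frac{L_F^H-1}{L_F-1}.
\]
We may thus take $\kappa_1=2wL_V/(L_F-1)$ and $\kappa_3=2\sqrt{mH}\,\sigma L_V-\kappa_1$.

The particular values displayed at the end of the proof of Theorem~1 in~\cite{rlc} cannot be retained. Lemma~3 there bounds $\|\mathcal Cv\|_2$ by $\|\mathcal C\|_2\|v\|_\infty$, which omits the factor $\sqrt{mH}$. For a counterexample, take $X=U=[-1,1]$, $F=(1-\Delta t)x+\Delta t\,u$, $x_0=0$, $K=H=36$, $\gamma^H=\frac12$, $R=0$ and $D=1+x$. As $\Delta t\to0$, the two branches end at $\pm\sigma\sim\pm6\Delta t$, while $u\equiv1$ ends at $\sim36\Delta t$. The loss is therefore $\sim15\Delta t$. The displayed values, with $L_R=0$, $L_V=1$ and no linearization error, would bound it by $2\sigma\sim12\Delta t$. The theorem statements of~\cite{rlc} leave the constants unspecified and are not affected.

\paragraph{Other exponents.}
The lemmas of~\cite{rlc} give the rate $\tau^{\theta-1}$, with $\theta=c_3/c_2$, under several constraints. Our proof gives this rate whenever $0<c_3<c_2\le1$. With $p=c_2$, we have $\beta(j)^\theta\beta(j^*)^{1-\theta}\ge c_1T(j^*)^{\theta-1}$, so~\eqref{eq:key} becomes
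\[
V^*(i)-Q(j^*)\le C\,T(j^*)^{\theta-1}\le\beta(j^*)+(C/c_1)^{1/\theta}\beta(j).
\]
The rest is unchanged, with $A(C)=c_1\bigl(1+(C/c_1)^{1/\theta}\bigr)$ and with $T^\theta$ in place of $\sqrt T$ in the bounds on total shortfall.

The main text of~\cite{rlc} prints $(c_2,c_3)=(\frac12,1)$, a transposition of the pair reported in its supplement. The printed pair does not converge to the optimum. With two leaves of rewards $1$ and $0$, visited $s_1$ and $s_0$ times out of $t$, the better leaf is selected again only if $t(s_0^{-1/2}-s_1^{-1/2})\le1$. This forces $s_1-s_0\le2\sqrt t$, so the average return is at most $\frac12+o(1)$.

\paragraph{Dependence on gaps and depth.}
For the experimental choice $c_1=c_2=1$, $c_3=\frac12$, recursion~\eqref{eq:rec} reads $C_{h+1}=b(B+1+C_h^2/4)$ and contains no gap. With $a=b\sqrt{B+1}$ and $y_h=bC_h/2$, it becomes $y_{h+1}=(a^2+y_h^2)/2$. By induction $y_h\le a^{2^h}$, so
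\[
\kappa_4\le2\bigl(b\sqrt{B+1}\bigr)^{2^N}.
\]
For SETS one can take $b=2n$ and $B=\gamma/(1-\gamma)+\sup D$, so this bound is uniform in $x_0$.

We do not claim the informal remark in~\cite{rlc} that $\kappa_4$ grows polynomially with the number of action sequences. For $c_1=1$ and $p=\frac12$, Orseau and Munos~\cite{om} give a tree of height $N$, with $N+1$ leaves and smallest gap $1/N$, on which a run misses the optimal leaf for $2^{2^{N-O(\log N)}}$ rollouts. For that bonus, any constant valid on every run must be at least doubly exponential in the height.

\end{document}
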